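\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Vmf}{V^{\mathrm{mf}}}
\newcommand{\Vsil}{V^{\mathrm{sil}}}
\newcommand{\vmf}{v^{\mathrm{mf}}}
\newcommand{\eps}{\epsilon}

\title{The large population limit of optimal epidemic incentives:\\ Silent periods and the role of risk aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

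\begin{document}
\maketitle

\begin{abstract}
Stackelberg mean field games are used to design incentives in an epidemic, on the premise that they approximate the problem of a regulator facing $N$ individuals. We determine the limit of the $N$-agent problem for compartmental models with contact factor control, one susceptible state, one infectious state and quadratic effort costs. Health states are public and actions are hidden. Payments are arbitrary bounded functions of the whole history and of lotteries, and the regulator selects an exact Nash equilibrium. The value converges for every non-affine concave utility with marginal utility bounded away from zero. If contact factors are bounded away from zero, the limit is the value of the Stackelberg mean field game with lotteries. If zero contact is possible, it is the value of a larger problem, in which the regulator may also order \emph{silent periods} when all infectious agents isolate completely. With risk-neutral agents the limit is the first best. When risk aversion vanishes as $N$ grows, the limit is an explicit deterministic control problem, with a transition at risk aversion of order $1/N$. In the SIR benchmark of Aurell, Carmona, Dayan{\i}kl{\i} and Lauri\`ere, the mean field value is at least $1.15$, whereas the limit under zero or vanishing risk aversion is below $0.76$.
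\end{abstract}

\noindent{\small\textbf{AMS subject classifications.} 91A16, 91B43, 92D30, 49N80, 60J27.}

\section{Introduction}

A regulator who wants to slow an epidemic must influence precautions that it cannot observe. The hardest precautions to obtain are those of infectious individuals, who bear the cost of isolating and receive none of the benefit.

Aurell, Carmona, Dayan{\i}kl{\i} and Lauri\`ere \cite{ACDL} model the regulator's problem as a Stackelberg game between a principal and a mean field of agents. The distinctive feature of their model is that transition rates depend on the \emph{joint} law of states and actions: the action of an infectious agent enters the infection rate of everybody else. The mean field game (MFG) is meant to stand for a large finite population, and the passage to the limit is left at the heuristic level.

In this paper we carry out that passage. The same distinctive feature makes the limit differ, in general, from the Stackelberg MFG. We begin with the example that explains why.

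\subsection{A collective fine in the SIR model}\label{sec:example}

Consider $N$ agents in states $S$, $I$ or $R$, in proportions $p(S),p(I),p(R)$. If susceptible agents use the contact factor $a$ and infectious agents use $b$, new cases occur at rate $N\beta ab\,p(S)p(I)$. An infectious agent pays $\frac12(\lambda^I-b)^2$ per unit of time, where $\lambda^I$ is a level that the regulator sets at a cost to itself.

In the mean field model, the action of one infectious agent affects nothing that can be observed. Hence $b=\lambda^I$, whatever the payment. In the finite population, the regulator can charge each infectious agent a fine $z$ for every new case, and refund the expected amount. One agent's action changes the total rate of new cases by a quantity of order one, so the best response becomes $b=\lambda^I-\beta a\,p(S)z$. The variance of the agent's payment then grows at rate
\begin{equation}\label{eq:variance}
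N\beta ab\,p(S)p(I)\,z^2=N\,\frac{p(I)}{\beta a\,p(S)}\;b\,(\lambda^I-b)^2 .
\end{equation}
A risk-neutral agent does not mind, so any $b$ can be obtained. For a risk-averse agent, a variance of order $N$ should be prohibitive. However, \eqref{eq:variance} vanishes at \emph{two} points. One is the mean field action $b=\lambda^I$. The other is $b=0$: when all infectious agents isolate, a single new case proves that somebody has deviated, and the fine is never paid in equilibrium. We call such times \emph{silent}.

This computation concerns one simple contract. Our main result shows that, for risk-averse agents and among all contracts, silent periods are the only additional instrument that survives as $N\to\infty$.

\subsection{Related literature}

\subsubsection{Contracts with a field of agents}
Describing a contract by the agent's continuation utility is the method of Sannikov \cite{Sannikov}. It was extended to several agents in \cite{EP}, to a mean field in \cite{EMP}, and to finite state mean fields in \cite{CW}. Stackelberg models of epidemics include \cite{ACDL,HMPW,LD}. None of these three derives the regulator's problem from an $N$-agent contracting problem.

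\subsubsection{Convergence of the principal's problem}
Convergence to a continuum problem is known in explicitly solvable models \cite{EMP,NZ,ABE}. The closest general result is due to Djete \cite{Djete}. It concerns diffusions with nondegenerate individual and common noise, and approximate equilibria. Its terminal payments consist of a function of the agent's own final state and a payment common to all agents, both taking values in fixed compact sets. Here equilibria are exact, each payment may depend on all trajectories, and no bound is imposed uniformly in $N$. Moreover the noise is controlled and may vanish, which changes the limit.

\subsubsection{Incentives in large groups}
Collective penalties go back to Holmstr\"om \cite{Holmstrom}, and the fine above is a version of Segerson's ambient tax \cite{Segerson}. It is also known that small agents need not be negligible when their actions are observed without noise \cite{LP}, and that noise makes them negligible \cite{FLP,AS,SW}. Related obstructions for a leader with many followers appear in \cite{SBB}. Theorem~\ref{thm:all} below belongs to this line of ideas. In our setting the regulator decides at each instant whether there is noise, through the actions that it induces, and we identify the resulting control problem.

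\subsection{Contributions and paper structure}

We work in a class that contains the SIR and SEIRD dynamics of \cite{ACDL}, with or without loss of immunity. Health states are public, lotteries are allowed, and the regulator selects the equilibrium. The utility is concave with marginal utility bounded away from zero. The limit of the $N$-agent value is then as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ll}
 & contact factors in $[\underline a,1]$, $\underline a>0$ & contact factors in $[0,1]$\\ \hline
risk-neutral agents & first best & first best\\
non-affine utility & Stackelberg MFG & Stackelberg MFG with silent periods
\end{tabular}
\end{center}
We also find the limit for smooth utilities with vanishing risk aversion. Finally, we show that the gap is large in the benchmark of \cite{ACDL}, and that the ratio of the mean field value to the true limit is unbounded over initial conditions and horizons.

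Section~\ref{sec:model} presents the two games and the main theorem. Section~\ref{sec:small} treats zero and vanishing risk aversion, Section~\ref{sec:bench} treats the benchmark, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

Let $E$ be a finite set with two distinguished states $S\ne I$. An edge is a pair $e=(e^-,e^+)$ of distinct states. One edge $*$, which starts at $S$, represents infection. The action space is $A=[\underline a,1]$ with $0\le\underline a<1$, and $\Pi_A$ is the projection onto $A$. An agent in state $x$ who uses action $a$ under infectious pressure $m$ jumps along $e$ at rate
\[
q_*(x,a,m)=\beta am\,\one_{\{x=S\}},\qquad q_e(x,a,m)=\gamma_e\one_{\{x=e^-\}}\quad(e\ne *),
\]
where $\beta>0$ and $\gamma_e\ge0$. Given recommended levels $\lambda\in A^E$, the agent's running cost is
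\[
f(x,a,\lambda)=\frac{k_x}{2}(\lambda^x-a)^2+h_x,\qquad k_x>0,\quad k_I=1,\quad h_x\ge0 .
\]
The horizon is $T$, the reservation cost is $\kappa\in\RR$, and the utility of a terminal payment is $U$. The regulator has running cost $c_0(p)+f_0(\lambda)$ and terminal cost $C_0(p)$, where $p$ is the distribution of states. The following hypothesis is in force throughout.

\begin{hypothesis}\label{hyp}
\begin{itemize}
\item[]
\item[(i)] The initial states are i.i.d.\ with law $p^0$, and $p^0(S),p^0(I)>0$.
\item[(ii)] The functions $c_0,f_0,C_0$ are nonnegative and Lipschitz.
\item[(iii)] $U:\RR\to\RR$ is concave, and its slopes are bounded below by a positive constant.
\end{itemize}
\end{hypothesis}

Thus $g:=U^{-1}$ is convex, increasing and Lipschitz. Examples are $U(\xi)=\xi$, $U(\xi)=\xi-e^{-\xi}$ and $U(\xi)=\min(\xi,2\xi)$.

A \emph{draw} is a uniform random variable, independent of the past, revealed at a fixed date. Several draws may take place at the same date. Strategies and payments are defined on every history with finitely many jumps, including histories of probability zero.

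\subsection{The finite game and the mean field games}

\begin{definition}
An $N$-agent contract consists of finitely many public draws, a predictable $A^E$-valued process $\boldsymbol\lambda$, and bounded $\mathcal F_T$-measurable payments $\xi^1,\dots,\xi^N$. The filtration $(\mathcal F_t)$ is generated by the draws and by the states $X^1,\dots,X^N$. The bound may depend on the contract.
\end{definition}

A strategy is a predictable $A$-valued process. Under a profile $\boldsymbol\alpha$, agent $j$ jumps along $e$ at rate $q_e(X^j_{t-},\alpha^j_t,m_t)$, where
\[
m_t=\frac1N\sum_{i=1}^N\alpha^i_t\one_{\{X^i_{t-}=I\}} .
\]
Let $p^N_t$ be the empirical distribution of the states. The costs of agent $i$ and of the regulator are
\begin{align*}
J^i&=\EE\Big[\int_0^Tf(X^i_t,\alpha^i_t,\lambda_t)dt-U(\xi^i)\Big],\\
J^0&=\EE\Big[\int_0^T\big(c_0(p^N_t)+f_0(\lambda_t)\big)dt+C_0(p^N_T)+\frac1N\sum_{i=1}^N\xi^i\Big].
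\end{align*}
The value $V_N$ is the infimum of $J^0$ over all contracts and all of their Nash equilibria such that $J^i\le\kappa$ for every $i$.

In the mean field games there is a representative agent, who observes their own state $X$, public draws and individual draws. Let $(\mathcal G_t)$ be the filtration of the public draws.

\begin{definition}\label{def:mf}
A mean field contract consists of finitely many public and individual draws, a $(\mathcal G_t)$-predictable $A^E$-valued process $\boldsymbol\lambda$, a bounded payment $\xi$ depending on the draws and on the path of $X$, and a $(\mathcal G_t)$-predictable set of silent times. At silent times an agent in state $I$ is constrained to use the action $0$. This set must be empty if $\underline a>0$.

An equilibrium is a pair $(\boldsymbol\alpha,\boldsymbol m)$, with $\boldsymbol m$ a $(\mathcal G_t)$-predictable $[0,1]$-valued process, such that
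\begin{itemize}
\item[(i)] $\boldsymbol\alpha$ minimizes $\EE[\int_0^Tf(X_t,\alpha_t,\lambda_t)dt-U(\xi)]$ when the rates are $q_e(X_{t-},\alpha_t,m_t)$;
\item[(ii)] $m_t=\EE[\alpha_t\one_{\{X_{t-}=I\}}\,|\,\mathcal G_T]$ for almost every $t$.
\end{itemize}
\end{definition}

With $p_t$ the law of $X_t$ given $\mathcal G_T$, the regulator pays $\EE[\int_0^T(c_0(p_t)+f_0(\lambda_t))dt+C_0(p_T)+\xi]$. Let $\Vsil$ be the infimum of this cost over contracts and equilibria in which the agent's cost is at most $\kappa$. Let $\Vmf$ be the same infimum over contracts without silent times.

The problem $\Vmf$ is the Stackelberg MFG of \cite{ACDL} for these models, with bounded payments and recommendations in $A$. We have relaxed it in two ways, to match the finite game. First, lotteries are allowed. Second, the regulator selects the equilibrium, as in \cite{EMP,Djete}, whereas \cite{ACDL} admits only contracts with a unique equilibrium. Both relaxations can only lower $\Vmf$.

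\subsection{Analysis of the large population limit}

Our first result extends the message of \eqref{eq:variance} to all contracts. Let
\[
\mathcal E_t=\frac1N\sum_{i=1}^N\one_{\{X^i_{t-}=I\}}(\lambda^I_t-\alpha^i_t)^2,\qquad \bar u=1+\frac1N\sum_{i=1}^N\EE|U(\xi^i)| .
\]

\begin{theorem}[All or nothing]\label{thm:all}
There is a constant $C$, independent of $N$ and $U$, such that every Nash equilibrium of every $N$-agent contract satisfies
\[
\EE\int_0^Tm_t\,\mathcal E_t\,dt\le\frac{C\,\bar u}{\sqrt N}.
\]
\end{theorem}

So if $\bar u=o(\sqrt N)$, then at most times either the infectious agents nearly follow the recommendation or there is almost no transmission. We can now state the main result.

\begin{theorem}[The limit problem]\label{thm:main}
Assume Hypothesis~\ref{hyp}, and assume that $U$ is not affine. Then
\[
\lim_{N\to\infty}V_N=\Vsil .
\]
In particular $V_N\to\Vmf$ if $\underline a>0$. Moreover, for every $\delta>0$ and all large $N$, there are $\delta$-optimal $N$-agent contracts whose payments are bounded uniformly in $N$.
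\end{theorem}

Silence is a constraint in Definition~\ref{def:mf}, but nobody is constrained in the finite game. There it is enforced by a collective fine that is never collected. Proposition~\ref{prop:bench} shows that $\Vsil<\Vmf$ does occur.

The harder half of the theorem is the lower bound. The jump of one agent may move the continuation utilities of all the others, and these utilities are bounded only in $L^1$. We compare the finite game with a relaxed mean field problem whose value is convex in the continuation utilities. Convexity lets us treat the effect of each jump on the other agents as a public lottery.

\section{Zero and vanishing risk aversion}\label{sec:small}

The experiments of \cite{ACDL} use $U(\xi)=\xi$, which Theorem~\ref{thm:main} excludes. In and near this case, the limit is finite dimensional. For measurable $(\lambda,a,b):[0,T]\to A^E\times A\times A$, let $p$ solve
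\begin{equation}\label{eq:ode}
\dot p_t=\sum_e p_t(e^-)\,q_e\big(e^-,a_t,b_tp_t(I)\big)\,(\delta_{e^+}-\delta_{e^-}),\qquad p_0=p^0 .
\end{equation}
Define the social cost and the risk premium by
\begin{align*}
\mathcal I&=\int_0^T\Big[c_0(p_t)+f_0(\lambda_t)+\sum_xh_xp_t(x)+\frac{k_S}2(\lambda^S_t-a_t)^2p_t(S)+\frac12(\lambda^I_t-b_t)^2p_t(I)\Big]dt+C_0(p_T),\\
\mathcal R&=\int_0^T\frac{p_t(I)^2}{2\beta a_t\,p_t(S)}\;b_t(\lambda^I_t-b_t)^2\,dt .
\end{align*}
Put $B(\lambda)=\{\lambda^I,0\}\cap A$ and, for $0\le r<\infty$,
\[
v(r)=\inf_{\inf_ta_t>0}(\mathcal I+r\mathcal R)-\kappa,\qquad
v(\infty)=\inf_{b_t\in B(\lambda_t)}\mathcal I-\kappa,\qquad
\vmf=\inf_{b_t=\lambda^I_t}\mathcal I-\kappa .
\]
Then $v(0)\le v(r)\le v(\infty)\le\vmf$. The number $v(0)$ is the first best, that is, the cost of a planner who dictates all actions. The problem $\vmf$ is the deterministic problem to which \cite[Appendix B]{ACDL} reduces its risk-neutral SIR game.

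\begin{theorem}\label{thm:cross}
Assume Hypothesis~\ref{hyp}. Let $U$ be $C^2$ near $0$, with $U(0)=0$, $U'(0)=1$ and $U''(0)=-1$. In the $N$-agent game use the utility $U_N(\xi)=U(\eta_N\xi)/\eta_N$, where $\eta_N\ge0$, with $U_N(\xi)=\xi$ if $\eta_N=0$. If $\eta_N\to0$ and $N\eta_N\to r\in[0,\infty]$, then
\[
\lim_{N\to\infty}V_N=v(r).
\]
In particular, with risk-neutral agents $V_N$ converges to the first best $v(0)$.
\end{theorem}

Here $\eta_N$ is the coefficient of absolute risk aversion at zero. The proof shows that the linear fine of Section~\ref{sec:example}, together with a charge for one's own infection, is asymptotically optimal.

\section{The SIR benchmark}\label{sec:bench}

We take the SIR Stackelberg game of \cite[Section 4.2]{ACDL}. Infection leads from $S$ to $I$ with $\beta=0.25$, and the only other transition is from $I$ to $R$ at rate $0.1$. Further, $A=[0,1]$, $\kappa=0$, $k_S=10$, $h_I=0.5$, $h_S=h_R=0$, $C_0=0$, and
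\[
c_0(p)=p(I)^2,\qquad f_0(\lambda)=0.1(\lambda^S-1)^2+0.5(\lambda^I-0.7)^2 .
\]

\begin{proposition}\label{prop:bench}
\begin{itemize}
\item[]
\item[(i)] Let $T=30$ and $p^0=(0.9,0.1,0)$, as in \cite{ACDL}. Then
\[
v(0)\le v(\infty)<0.76,\qquad \vmf\ge1.15 .
\]
If $U$ satisfies Hypothesis~\ref{hyp} and $U(\xi)\le\xi$ for all $\xi$, then $\Vmf\ge1.15$ and $\Vsil\le0.05+U^{-1}(0.71)$.
\item[(ii)] Let $p^0=(1-\iota,\iota,0)$ with $0<\iota\le0.1$. Then $v(\infty)\le8\iota$ for every $T$, while $\vmf\ge1.15$ for all sufficiently large $T$.
\end{itemize}
\end{proposition}

In case (i), the mean field value exceeds the true limit by more than $50\%$. This holds for risk-neutral agents, and also for $U(\xi)=\min(\xi,K\xi)$ with any $K>1$. By (ii), the ratio $\vmf/v(\infty)$ can be arbitrarily large.

\section{Conclusions}\label{sec:conc}

In contact factor models, a regulator facing finitely many agents has instruments that the Stackelberg MFG omits. We have determined which of them survive in the limit. For non-affine utilities, the mean field problem with lotteries is correct when contacts cannot be reduced to zero, and it must be enlarged by silent periods when they can. For risk-neutral agents the limit is the planner's problem.

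The results use that infection times are public and exactly observed, and that no infection is imported. Delayed or private information is a natural next question. We have not treated utilities whose marginal utility tends to zero, nor the requirement of a unique equilibrium. We also leave open the rate of convergence, and whether lotteries can be dispensed with.

\appendix

\section{Proofs for Section~\ref{sec:model}}

Constants $C$ depend only on the data of the model. Let $\bar q=2\beta+\sum_{e\ne*}\gamma_e$, which bounds an agent's total jump rate when $m\le2$. Put $s_*=\frac12e^{-\bar qT}\min(p^0(S),p^0(I))$. The jumps can be generated by thinning independent Poisson clocks of rate $\bar q$, and an agent whose clock never rings does not move. Hence every mean field flow started from $p^0$ satisfies $p_t(S),p_t(I)\ge2s_*$. For the same reason, the event
\[
\Omega_N=\{p^N_t(S)\wedge p^N_t(I)\ge s_*\text{ for all }t\le T\}
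\]
has probability tending to one, uniformly over profiles.

\subsection{Continuation utilities and proof of Theorem~\ref{thm:all}}

A \emph{channel} is a pair $c=(j,e)$ of an agent and an edge. Given a profile $\boldsymbol\alpha$, let $n^c$ count the jumps of $j$ along $e$, let $q_c$ be their rate, and let $M^c=n^c-\int q_c\,dt$. Write $f^i_t=f(X^i_{t-},\alpha^i_t,\lambda_t)$. A \emph{lottery} is a bounded adapted process that starts from $0$ and moves only at the draws, by increments which are centered given any previous history. We consider processes
\begin{equation}\label{eq:W}
W^i_t=W^i_{0-}+\int_0^tf^i_s\,ds-\sum_c\int_0^tZ^i_c(s)\,dM^c_s+L^i_t ,
\end{equation}
where $W^i_{0-}$ is a function of the initial states, the \emph{sensitivities} $Z^i_c$ are bounded and predictable, and $L^i$ is a lottery. The next lemma is the usual martingale characterization of equilibria \cite{Sannikov,EP,CW}. Since rates may vanish, we argue path by path, as in \cite{CFJ}.

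\begin{lemma}\label{lem:rep}
For any contract and any profile $\boldsymbol\alpha$, there are processes \eqref{eq:W} such that $W^i_T=U(\xi^i)$ almost surely under every profile. For any such processes, $J^i=-\EE W^i_{0-}$. Consider the conditions
\begin{equation}\label{eq:IC}
\alpha^i_t=\begin{cases}
\Pi_A\big(\lambda^S_t-\beta m_tZ^i_{(i,*)}/k_S\big)&\text{if }X^i_{t-}=S,\\[2pt]
\Pi_A\big(\lambda^I_t-\zeta^i_t\big)&\text{if }X^i_{t-}=I,\\[2pt]
\lambda^x_t&\text{if }X^i_{t-}=x\notin\{S,I\},
\end{cases}
\qquad \zeta^i_t=\frac\beta N\sum_{j:X^j_{t-}=S}\alpha^j_tZ^i_{(j,*)} .
\end{equation}
If they hold on every history, then $\boldsymbol\alpha$ is a Nash equilibrium. If $\boldsymbol\alpha$ is a Nash equilibrium, then they hold $d\PP\otimes dt$-a.e.
\end{lemma}

\begin{proof}
For every history up to time $t$, let $W^i_t$ be the expectation of $U(\xi^i)-\int_t^Tf^i_sds$ when $\boldsymbol\alpha$ is played from that history on. Let $Z^i_c(t)$ be the decrease of $W^i$ that a jump in channel $c$ at time $t$ would cause. Both are bounded. Conditioning on the next jump shows that, between jumps and draws, $W^i$ is absolutely continuous with derivative $f^i+\sum_cq_cZ^i_c$. Its increments at the draws are centered. This is \eqref{eq:W}, and taking expectations gives $J^i=-\EE W^i_{0-}$.

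Let $H^i_t(a)$ be the value of $f^i+\sum_cq_cZ^i_c$ when $\alpha^i_t$ is replaced by $a$. It is strictly convex and quadratic in $a$, and its minimizer on $A$ is the right-hand side of \eqref{eq:IC}. If agent $i$ deviates to $\alpha'$, then by \eqref{eq:W} their cost changes by
\[
\EE'\int_0^T\big(H^i_t(\alpha'_t)-H^i_t(\alpha^i_t)\big)dt,
\]
where $\EE'$ refers to the new law. This proves sufficiency. For necessity, let $0=T_0<T_1<\cdots$ be the jump times of the population. Let $\alpha'$ be the minimizer on $(T_l,T_{l+1}]$ and $\alpha^i$ elsewhere. The two laws are equivalent on $\mathcal F_{t-}$ restricted to $\{T_l<t\le T_{l+1}\}$, because the density is a ratio of survival probabilities. So \eqref{eq:IC} holds a.e.\ on this set, for every $l$.
\end{proof}

The same proof applies to the representative agent of Definition~\ref{def:mf}. There $m$ is given, so $\zeta=0$, and the action in state $I$ is $0$ at silent times and $\lambda^I$ otherwise.

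Let $Y^i_t=W^i_t-\int_0^tf^i_sds$, which is a martingale. For $\ell>0$, let $\psi_\ell(z)=z^2/2$ if $|z|\le\ell$ and $\psi_\ell(z)=\ell|z|-\ell^2/2$ otherwise. Put $\varsigma_t=\frac\beta N\sum_{j:X^j_{t-}=S}\alpha^j_t$.

\begin{lemma}\label{lem:key}
In any Nash equilibrium, for every $i$ and $\ell>0$,
\begin{equation}\label{eq:key1}
\EE\int_0^T\one_{\{|Y^i_{t-}|\le\ell\}}\sum_cq_c\,\psi_\ell(Z^i_c)\,dt\le\EE\,\psi_{2\ell}(Y^i_T).
\end{equation}
Moreover, almost everywhere on $\{X^i_{t-}=I\}$,
\begin{equation}\label{eq:key2}
\sum_cq_c\,\psi_\ell(Z^i_c)\ge\frac{Nm_t(\lambda^I_t-\alpha^i_t)^2}{2(\varsigma_t\vee\ell^{-1})}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\psi_{2\ell}''=\one_{[-2\ell,2\ell]}$, we have
\[
\psi_{2\ell}(y-z)-\psi_{2\ell}(y)+\psi_{2\ell}'(y)z\ge\one_{\{|y|\le\ell\}}\psi_\ell(z).
\]
It\^o's formula, with Jensen's inequality at the draws, gives \eqref{eq:key1}.

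Let $d=|\lambda^I_t-\alpha^i_t|\le1$. As $\lambda^I_t\in A$, \eqref{eq:IC} gives $d\le|\zeta^i_t|$. If $\varsigma_t=0$, then $d=0$. Otherwise Jensen's inequality over the infection channels gives
\[
\sum_cq_c\psi_\ell(Z^i_c)\ge Nm_t\varsigma_t\,\psi_\ell(\zeta^i_t/\varsigma_t)\ge Nm_t\varsigma_t\,\psi_\ell(d/\varsigma_t).
\]
The map $s\mapsto s\psi_\ell(d/s)$ is nonincreasing, and it equals $d^2/(2s)$ at $s=\varsigma_t\vee\ell^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We have $\psi_{2\ell}(y)\le2\ell|y|$ and $\PP(|Y^i_t|>\ell)\le\EE|Y^i_T|/\ell$. Also $\frac1N\sum_i\EE|Y^i_T|\le C\bar u$ and $\varsigma\le\beta$. For $\ell\ge1$, Lemma~\ref{lem:key} therefore gives
\[
\EE\int_0^Tm_t\mathcal E_t\,dt\le C\bar u\Big(\frac\ell N+\frac1\ell\Big).
\]
Take $\ell=\sqrt N$.
\end{proof}

We record two more estimates. For $\ell\ge1$ we have $|z|\wedge1\le\ell^{-1}+2\ell\psi_\ell(z)$, and $\sum_cq_c\le N\bar q$. The same argument with $\ell=N^{1/3}$ gives
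\begin{equation}\label{eq:cross}
\EE\int_0^T\frac1{N^2}\sum_{i,c}q_c\,(|Z^i_c|\wedge1)\,dt\le C\bar uN^{-1/3}.
\end{equation}
Next, for $\Lambda\ge1$,
\begin{equation}\label{eq:far}
\EE\int_0^T\frac1N\sum_{c=(j,e)}q_c\,\one_{\{|W^j_{t-}|\vee|W^j_{t-}-Z^j_c|>\Lambda\}}\,dt\le C\sqrt{\bar u/\Lambda}.
\end{equation}
Indeed, the contribution of agent $j$ is at most the expectation of their number of jumps times $\one_{\{\sup_t|W^j_t|>\Lambda\}}$. The Cauchy--Schwarz inequality and Doob's weak $L^1$ inequality then give \eqref{eq:far}.

\subsection{A relaxed mean field problem}

In the rest of this appendix $U$ is not affine. Choose $s>0$ strictly between the slopes of $g$ at $-\infty$ and at $+\infty$. Then $g(w)\ge sw+|w|/C-C$. So every integrable random variable $W$ with $\EE W\ge-\kappa$ satisfies
\begin{equation}\label{eq:coercive}
\EE g(W)\ge g(-\kappa),\qquad \EE|W|\le C\big(1+|\EE g(W)|\big).
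\end{equation}
A sufficiently large constant payment is feasible, so $V_N\le C$ and $\Vsil\le C$.

We now let the prevalence felt by the agents differ from the true one, at a price. Extend $c_0$ and $C_0$ to nonnegative Lipschitz functions on $\RR^E$. Below, $\mu$ is a positive measure on $E\times\RR$ with bounded support and mass $|\mu|\le2$, and $\int g\,d\mu$ means $\int g(w)\,\mu(dx,dw)$.

\begin{definition}
A plan from $(t,\mu)$ consists of:
\begin{itemize}
\item finitely many public and individual draws in $[t,T]$;
\item processes $\lambda_s\in A^E$, $b_s\in B(\lambda_s)$ and $\pi_s\in[0,2]$ on $(t,T]$, predictable for the public draws, with $\pi$ left-continuous;
\item bounded predictable sensitivities $Z_e$ and a lottery $L$, which may depend on the agent's initial point $(x,w)$, on their path and on the draws.
\end{itemize}
An agent starting from $(x,w)$ faces the pressure $m=b\pi$. They use the action $\Pi_A(\lambda^S-\beta mZ_*/k_S)$ in state $S$, the action $b$ in state $I$, and the recommended action elsewhere. Their promised utility starts from $w$ and follows $dW=f\,ds-\sum_eZ_e\,dM^e+dL$.
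\end{definition}

Let $\mu_s$ be the law of $(X_s,W_s)$ given the public draws, integrated against $\mu$, and let $p_s$ be its first marginal. The cost and the defect of the plan are
\[
\mathcal J=\EE\Big[\int_t^T\big(c_0(p_s)+f_0(\lambda_s)\big)ds+C_0(p_T)+\int g\,d\mu_T\Big],\qquad \Delta=\sup_{t<s\le T}|\pi_s-p_s(I)| ,
\]
with $\Delta=0$ if $t=T$. For $\eps\in(0,1)$, define
\[
\cV(t,\mu)=\inf_{\text{plans}}\big\{\mathcal J+\eps^{-1}\EE(\Delta-3\eps)^+\big\},\qquad \Psi(t,\mu)=\cV(t,\mu)-\int g\,d\mu .
\]
Let $V^\eps$ be the infimum of $\cV(0,\mu)$ over $\mu$ with first marginal $p^0$ and $\int w\,d\mu\ge-\kappa$.

By Lemma~\ref{lem:rep}, every mean field equilibrium yields a plan with $\Delta=0$ and the same cost. Hence
\begin{equation}\label{eq:easy}
V^\eps\le\Vsil .
\end{equation}
Conversely, a plan from such an initial measure, with $\Delta=0$ and $W_T$ bounded, is an equilibrium for the payment $g(W_T)$. Its initial utility is generated by an individual draw at date $0$.

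We call an agent \emph{unregulated} when $Z=0$ and $L$ is constant. Since $f$ is bounded and nonnegative, for every stopping time $\tau\le T$,
\begin{equation}\label{eq:jensen}
\EE[g(W_T)\,|\,\mathcal F_\tau]\ge g(W_\tau),\qquad g(W_T)\le g(W_\tau)+C(T-\tau)\ \text{ if unregulated after }\tau .
\end{equation}
Constants $C_\eps$ may also depend on $\eps$.

\begin{lemma}\label{lem:reg}
\begin{itemize}
\item[]
\item[(i)] $|\Psi(t,\mu+\nu)-\Psi(t',\mu)|\le C_\eps(|t-t'|+|\nu|)$ for $\nu\ge0$.
\item[(ii)] If $\Gamma$ is a coupling of $\mu$ and $\mu'$, then
\[
|\Psi(t,\mu')-\Psi(t,\mu)|\le C_\eps\int\big(\one_{\{x\ne x'\}}+|w-w'|\wedge1\big)d\Gamma .
\]
If $x=x'$ holds $\Gamma$-a.e., then also $\cV(t,\mu')\le\cV(t,\mu)+C\int(w'-w)^+d\Gamma$.
\item[(iii)] The map $\bw\mapsto\cV\big(t,\nu+\frac1N\sum_i\delta_{(x^i,w^i)}\big)$ is convex on $\RR^N$.
\end{itemize}
\end{lemma}

\begin{proof}
Once $(\lambda,b,\pi)$ is fixed, the agents do not interact.

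(i) Given a plan for $\mu$, add the mass $\nu$ as unregulated agents, identified by an individual draw. Given a plan for $\mu+\nu$, apply it to $\mu$. In both cases $p_s$ moves by at most $|\nu|$. By \eqref{eq:jensen}, the added mass is paid at most $\int g\,d\nu+C|\nu|$, and the removed mass was paid at least $\int g\,d\nu$ in expectation. This gives the bound in $\nu$.

The data do not depend on time, so changing $t$ amounts to changing the horizon. A plan can be cut short. It can also be prolonged with unregulated agents, and with $\pi$ equal to the last value of $p(I)$. By \eqref{eq:jensen}, either operation costs at most $C_\eps|t-t'|$.

(ii) For the second claim, an agent at $(x,w')$ draws $w$ from $\Gamma$ and follows the plan of $(x,w)$. Only $W_T$ changes, by $w'-w$. For the first claim, use (i) to remove the mass on which $x\ne x'$ or $|w-w'|>1$, and apply the second claim to the rest.

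(iii) Let $\bw$ be a convex combination of $\bw'$ and $\bw''$. At date $t$, an individual draw assigns the labels $i$, and a public draw moves $\bw$ to $\bw'$ or $\bw''$ with the corresponding probabilities. This is a lottery. Continue with a nearly optimal plan in each case.
\end{proof}

\subsection{From plans to contracts}

\begin{proposition}\label{prop:upper}
For small $\eps$, we have $\Vsil\le V^\eps+C\eps^{1/4}$ and $\limsup_NV_N\le V^\eps+C\eps^{1/4}$. The second bound is achieved with payments bounded uniformly in $N$.
\end{proposition}

\begin{proof}
Take an $\eps$-optimal initial measure and plan for $V^\eps$. By \eqref{eq:coercive} and \eqref{eq:easy},
\begin{equation}\label{eq:apriori}
\EE\Delta\le C\eps,\qquad \EE|W_T|\le C .
\end{equation}

\emph{Step 1: two modifications.} Let $k=\lceil\eps^{-1/4}\rceil$, and let $\tau_1<\tau_2<\cdots$ be the agent's jump times. Leave the agent unregulated after $\tau_k$. Given the public draws, $\tau_k\le T$ has probability at most $(\bar qT)^k/k!\le\eps$. Also replace $\lambda^S$ by $\lambda^S\vee\eps$ whenever $b=0$, which changes neither the rates nor the agent's cost. By \eqref{eq:jensen}, the new plan has cost $\mathcal J\le V^\eps+C\eps$. It still satisfies \eqref{eq:apriori}. From now on we regard its $\alpha,Z,L,W$ as functions of the agent's history.

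\emph{Step 2: the true pressure.} Let $N\in\mathbb N\cup\{\infty\}$. Let every agent use the function $\alpha$, but under the pressure $b_t\hat p_{t-}(I)$. For finite $N$, $\hat p$ is the empirical distribution, and the $N$ sets of individual draws are made publicly. For $N=\infty$, $\hat p$ is the law of the state given the public draws.

Two agents with the same draws who use $\alpha$ under pressures $m$ and $m'$ can be coupled so that their paths separate at rate at most $\beta|m-m'|$. For $N=\infty$, this gives the existence of $\hat p$ by Picard iteration. Now couple each agent in this way with a copy who follows the plan, the copies being independent given the public draws of the plan. Their empirical distribution converges to $p$ uniformly in time, in $L^1$, since the rates are bounded. The expected fraction $\phi_t$ of separated pairs therefore satisfies
\[
\phi_t\le\beta\int_0^t\big(\phi_s+\EE\Delta+o(1)\big)ds .
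\]
By Gronwall's lemma, for $N$ large or infinite,
\begin{equation}\label{eq:close}
\EE\sup_t|\hat p_t-p_t|+\EE\sup_{t>0}|\hat p_{t-}(I)-\pi_t|\le C\eps .
\end{equation}
Let $\sigma$ be the infimum, capped at $T$, of the times $t>0$ at which one of the following occurs:
\[
|\hat p_{t-}(I)-\pi_t|>\sqrt\eps,\qquad \hat p_{t-}(S)\wedge\hat p_{t-}(I)<s_*,\qquad N<\infty\text{ and someone is infected while }b_t=0 .
\]
The last event has probability zero, so $\PP(\sigma<T)\le C\sqrt\eps$. On $(0,\sigma]$, the ratio $\rho_t=\pi_t/\hat p_{t-}(I)$ satisfies $|\rho_t-1|\le C\sqrt\eps$.

\emph{Step 3: the contract.} Keep $\lambda$. Up to $\sigma$, give each agent the initial utility, the lottery and the sensitivities to their own jumps prescribed by the plan, with $Z_*$ replaced by $\rho Z_*$. For finite $N$, when $b_t=0$, also put
\[
Z^i_{(j,*)}=\frac1{\beta\eps s_*}\qquad\text{for $i$ in state $I$ and $j$ in state $S$.}
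\]
All other sensitivities are zero. After $\sigma$ there is no silence, and all agents are unregulated and follow the recommendations. Let $\hat W$ be the resulting process \eqref{eq:W}, and pay $g(\hat W_T)$.

Conditions \eqref{eq:IC} hold on every history. For a susceptible agent, the product of pressure and sensitivity is the same as in the plan. For an infectious agent and finite $N$, we have $\zeta^i=0$ if $b=\lambda^I>0$, and $\zeta^i\ge1$ if $b=0$. So we have an exact equilibrium, in which each agent's cost is at most $\kappa$. Each payment involves at most $k$ own jumps and one collective fine, and the fine has zero compensator. Hence payments are bounded uniformly in $N$.

\emph{Step 4: its cost.} By \eqref{eq:close}, the regulator's costs other than payments are within $C\sqrt\eps$ of those of the plan. Fix an agent and let $\tau=\sigma\wedge\tau_k$, so that $\PP(\tau<T)\le C\sqrt\eps$. Up to $\tau$, the processes $\hat W$ and $W$ have the same drift and the same lottery. Therefore, almost surely,
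\begin{equation}\label{eq:pay}
g(\hat W_T)\le g(W_\tau)+C\sqrt\eps\sum_{l:\tau_l\le\tau}|W_{\tau_l}-W_{\tau_l-}|+C\one_{\{\tau<T\}} .
\end{equation}
Let $\mathbb Q$ be the law under which this agent has the rates of the plan on all of $[0,T]$, the rate functions of the others being unchanged. Under $\mathbb Q$, the agent's history has the law of the plan, and $W-\int f\,dt$ is a martingale in the full filtration. Up to $\tau$, the two laws differ only by the factor $\rho$ in one rate, and the agent jumps at most $k$ times. So on $\mathcal F_\tau$,
\[
|d\PP/d\mathbb Q-1|\le Ck\sqrt\eps .
\]
By \eqref{eq:apriori} and optional stopping, $\EE^{\mathbb Q}|W_{\tau'}|\le C$ for every stopping time $\tau'\le T$. Moreover
\[
\EE^{\mathbb Q}\sum_{l:\tau_l\le T}|W_{\tau_l-}|\le\bar q\int_0^T\EE^{\mathbb Q}|W_t|\,dt\le C .
\]
Thus the sum in \eqref{eq:pay} has expectation at most $Ck$. By \eqref{eq:jensen},
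\[
\EE g(\hat W_T)\le\EE^{\mathbb Q}g(W_\tau)+Ck\sqrt\eps\le\EE^{\mathbb Q}g(W_T)+C\eps^{1/4}.
\]
The regulator's total cost is at most $\mathcal J+C\eps^{1/4}$.
\end{proof}

\subsection{From contracts to plans}

\begin{proposition}\label{prop:lower}
For every $\eps\in(0,1)$, we have $\liminf_NV_N\ge V^\eps$.
\end{proposition}

We evaluate a regularized value function along the finite system, a strategy familiar from mean field control (see, for example, \cite{DDJ}). The regularization must preserve the convexity in Lemma~\ref{lem:reg}. We obtain it by adding a small random population.

\begin{proof}
For each $N$, take a feasible contract and equilibrium with $J^0\le V_N+1/N$. By \eqref{eq:coercive}, $\bar u\le C$.

\emph{Step 1: regularization.} Fix $\Lambda\ge1$ and $\delta\in(0,\eps)$, with $\delta<\underline as_*$ if $\underline a>0$. Let $y_1,\dots,y_n$ enumerate the product of $E$ with a finite $\delta$-net of $[-\Lambda,\Lambda]$. Let $\varphi$ be a smooth probability density with compact support in $(0,\delta/n)^n$, and let $\nu_\theta=\sum_l\theta_l\delta_{y_l}$. For $|\mu|\le1$, set
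\[
\bar\Psi(t,\mu)=\int\Psi(t,\mu+\nu_\theta)\varphi(\theta)\,d\theta,\qquad D_l(t,\mu)=-\int\Psi(t,\mu+\nu_\theta)\,\partial_l\varphi(\theta)\,d\theta .
\]
By a change of variables, $D_l$ is the derivative of $\bar\Psi$ in the direction $\delta_{y_l}$. In particular $|D_l|\le C_\eps$. The function $D_l$ inherits the Lipschitz estimates of $\Psi$ in Lemma~\ref{lem:reg}, with a constant $K$ that depends on $(\eps,\Lambda,\delta)$ but not on $N$.

For $y=(x,w)$, let $D(t,\mu,y)=D_l(t,\mu)$, where $y_l$ is a nearest net point with state $x$. Moving a mass $\varrho\le1-|\mu|$ from $y$ to $y_l$ and integrating $D_l$ gives
\begin{equation}\label{eq:expand}
\big|\bar\Psi(t,\mu+\varrho\delta_y)-\bar\Psi(t,\mu)-\varrho D(t,\mu,y)\big|\le\varrho\big(C_\eps\delta+C_\eps\one_{\{|w|>\Lambda\}}+K\varrho\big).
\end{equation}
For $\mu=\frac1N\sum_i\delta_{(x^i,w^i)}$, define
\[
\Phi(t,\bx,\bw)=\bar\Psi(t,\mu)+\int g\,d\mu .
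\]
Up to an additive constant, $\Phi$ is the $\varphi$-average of $\cV(t,\mu+\nu_\theta)$. It is thus Lipschitz in $(t,\bw)$ and convex in $\bw$. Also $|\Phi-\cV(t,\mu)|\le C_\eps\delta$.

\emph{Step 2: a mean field control that imitates the equilibrium.} Fix $t<T$ and a history at which \eqref{eq:IC} holds. Let $(\bx,\bw)$ be the current states and utilities, with empirical measure $\mu$ and first marginal $p$. We keep $\lambda$, and we choose $b\in B(\lambda)$, a number $\pi$ with $|\pi-p(I)|\le\eps$, and own sensitivities $z_c$ for the channels $c=(j,e)$. Let $\tilde q_c$ and $\tilde f^i$ be the rates and costs that these choices produce in a plan. Each channel will be either \emph{matched}, with $z_c=Z^j_c$ and $\tilde q_c=q_c$, or \emph{unmatched}, with $z_c=0$. Channels other than infection channels are always matched. Put
\[
\chi=\frac1N\sum_i(\tilde f^i-f^i)^++\frac1N\sum_{c\text{ unmatched}}(q_c+\tilde q_c).
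\]
We use the first of the following cases that applies.
\begin{itemize}
\item[(A)] $\lambda^I>0$ and $|m-\lambda^Ip(I)|\le\eps\lambda^I$. Take $b=\lambda^I$ and $\pi=m/\lambda^I$, and match all channels. This is possible by \eqref{eq:IC}, since the pressure is exactly $m$. The infectious agents of the plan pay the least possible cost, so $\chi=0$.
\item[(B)] $\underline a=0$ and $m\le\delta$. Take $b=0$ and $\pi=p(I)$, and leave the infection channels unmatched. Then $\tilde f^i-f^i\le\alpha^i\one_{\{x^i=I\}}$, so $\chi\le(1+\beta)\delta$.
\item[(C)] Otherwise take $b=\lambda^I$ and $\pi=p(I)$, and leave the infection channels unmatched. Then $\chi\le C$.
\end{itemize}
In case (C), on $\Omega_N$, we have $m>\delta$. We also have $|m-\lambda^Ip(I)|\ge\eps\delta/2$: this is clear if $\lambda^I<\delta/2$, and otherwise it follows from the failure of (A). Since $|m-\lambda^Ip(I)|^2\le\mathcal E$, we get $m\mathcal E\ge\eps^2\delta^3/4$. By Theorem~\ref{thm:all}, the $d\PP\otimes dt$ measure of case (C) tends to zero. Hence
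\begin{equation}\label{eq:chi}
\limsup_{N\to\infty}\EE\int_0^T\chi_t\,dt\le C\delta .
\end{equation}

\emph{Step 3: the drift of $\Phi$.} Write $Z_c=(Z^i_c)_i\in\RR^N$, and let $\mathbf e_j$ be the $j$th basis vector. For $c=(j,e)$, let $\bx^c$ be the configuration after the jump, and set
\begin{align*}
Z'_c&=Z_c-z_c\mathbf e_j,\qquad \omega_c=C_\eps\big(\delta+\one_{\{|w^j|\vee|w^j-z_c|>\Lambda\}}\big),\\
G_c&=g(w^j-z_c)-g(w^j)+D\big(t,\mu,(e^+,w^j-z_c)\big)-D\big(t,\mu,(x^j,w^j)\big).
\end{align*}
The drift of $\bw$ between jumps is $\bd=(f^i)_i+\sum_cq_cZ_c$. The drift in the plan is $\tilde\bd=(\tilde f^i)_i+\sum_cq_cz_c\mathbf e_j$, because $\tilde q_cz_c=q_cz_c$ for every channel. We prove three inequalities, in which $h\downarrow0$ with everything else fixed.

First, start from $\mu+\nu_\theta$ and use the constants $(\lambda,b,\pi)$ on $(t,t+h]$. Let the mass $1/N$ at $(x^j,w^j)$ use the sensitivities $z_{(j,e)}$ until its first jump, and leave $\nu_\theta$ unregulated. The defect on this interval is at most $\eps+\delta+Ch<3\eps$. So we may continue with any plan from time $t+h$ at no additional penalty. Up to errors $O(h^2)$, a mass $h\tilde q_c/N$ has then moved to $(e^+,w^j-z_c)$ for each $c$, and the rest of the $j$th atom is at $(x^j,w^j+h\tilde d^j)$. The mass $\nu_\theta$ contributes an error of at most $C_\eps\delta h$. Averaging over $\theta$ and using Lemma~\ref{lem:reg} and \eqref{eq:expand}, we obtain
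\begin{equation}\label{eq:one}
\Phi(t,\bx,\bw)\le\Phi(t+h,\bx,\bw+h\tilde\bd)+h\Big[c_0(p)+f_0(\lambda)+C_\eps\delta+\frac1N\sum_c\tilde q_c(G_c+\omega_c)\Big]+o(h).
\end{equation}

Second, we have
\[
\bw+h\tilde\bd=\Big(1-h\sum_cq_c\Big)\big(\bw+h\bd+h(\tilde f^i-f^i)_i\big)+h\sum_cq_c(\bw-Z'_c)+O(h^2).
\]
By convexity and the last claim of Lemma~\ref{lem:reg}(ii),
\begin{equation}\label{eq:two}
\begin{aligned}
\Phi(t+h,\bx,\bw+h\tilde\bd)\le{}&\Phi(t+h,\bx,\bw+h\bd)+h\sum_cq_c\big[\Phi(t,\bx,\bw-Z'_c)-\Phi(t,\bx,\bw)\big]\\
&+Ch\chi+o(h).
\end{aligned}
\end{equation}

Third, the configurations $(\bx^c,\bw-Z_c)$ and $(\bx,\bw-Z'_c)$ differ only in the $j$th atom. For a matched channel, this atom moves from $(x^j,w^j)$ to $(e^+,w^j-z_c)$. So \eqref{eq:expand} and the Lipschitz property of $D$ give, after enlarging $K$,
\begin{equation}\label{eq:three}
N\big[\Phi(t,\bx^c,\bw-Z_c)-\Phi(t,\bx,\bw-Z'_c)\big]\ge G_c-\omega_c-\frac KN\Big(1+\sum_i|Z^i_c|\wedge1\Big).
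\end{equation}
For an unmatched channel, only the state of this atom changes. The left-hand side of \eqref{eq:three} is then at least $-C_\eps$, and $G_c+\omega_c\le C_\eps$.

Define
\[
\mathcal L\Phi=\liminf_{h\downarrow0}\frac{\Phi(t+h,\bx,\bw+h\bd)-\Phi(t,\bx,\bw)}h+\sum_cq_c\big[\Phi(t,\bx^c,\bw-Z_c)-\Phi(t,\bx,\bw)\big].
\]
Combining \eqref{eq:one}--\eqref{eq:three}, and enlarging the constants again, we find
\begin{equation}\label{eq:drift}
\begin{aligned}
\mathcal L\Phi+c_0(p)+f_0(\lambda)\ge{}&-C_\eps\Big[\delta+\chi+\frac1N\sum_{c=(j,e)}q_c\one_{\{|w^j|\vee|w^j-Z^j_c|>\Lambda\}}\Big]\\
&-K\Big[\frac1N+\frac1{N^2}\sum_{i,c}q_c(|Z^i_c|\wedge1)\Big].
\end{aligned}
\end{equation}

\emph{Step 4: integration.} Along the equilibrium, $\Phi$ is Lipschitz in time between jumps and draws. Its derivative is almost everywhere the first term of $\mathcal L\Phi$. At a draw its conditional expectation does not decrease, by convexity. Note also that $\cV(T,\mu)=C_0(p)+\int g\,d\mu$. We integrate \eqref{eq:drift} and use \eqref{eq:cross}, \eqref{eq:far} and \eqref{eq:chi}. With $\mu^N=\frac1N\sum_i\delta_{(X^i_0,W^i_{0-})}$, this gives, as $N\to\infty$,
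\begin{equation}\label{eq:integrated}
J^0\ge\EE\,\cV(0,\mu^N)-C_\eps(\delta+\Lambda^{-1/2})-o(1).
\end{equation}

The random measure $\mu^N$ takes finitely many values. By changing the state of a mass of at most $C|p^N_0-p^0|$, and keeping $w$, we turn it into a measure $\tilde\mu$ with first marginal $p^0$. By Lemma~\ref{lem:reg}(ii), this changes $\EE\,\cV(0,\cdot)$ by $o(1)$. For $p^0(x)>0$, let $\bar w_x=\EE\int w\,\tilde\mu(dw\,|\,x)$, and put $\bar\mu=\sum_xp^0(x)\delta_{(x,\bar w_x)}$. Then
\[
\int w\,d\bar\mu=-\frac1N\sum_iJ^i\ge-\kappa .
\]
Starting from $\bar\mu$, let a public draw select $\tilde\mu$ and an individual draw select $w$ from $\tilde\mu(dw\,|\,x)$. This is a lottery, so $V^\eps\le\cV(0,\bar\mu)\le\EE\,\cV(0,\tilde\mu)$. In \eqref{eq:integrated}, let $N\to\infty$, and then $\delta\to0$ and $\Lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
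By \eqref{eq:easy} and Propositions~\ref{prop:upper} and~\ref{prop:lower}, the numbers $\Vsil$, $\liminf V_N$ and $\limsup V_N$ all lie in $[V^\eps,V^\eps+C\eps^{1/4}]$. Let $\eps\to0$. The claim on bounded payments follows from Proposition~\ref{prop:upper}. If $\underline a>0$, then $\Vsil=\Vmf$ by definition.
\end{proof}

\section{Proof for Section~\ref{sec:small}}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
Write $U_N^{-1}(w)=w+\phi_N(w)$. Then $\phi_N$ is convex and nonnegative, and
\begin{equation}\label{eq:phi}
\phi_N(w)=\tfrac12\eta_Nw^2\,\vartheta(\eta_Nw),\qquad \vartheta(x)=2(g(x)-x)/x^2 .
\end{equation}
The function $\vartheta$ is bounded and extends continuously by $\vartheta(0)=1$. Let
\[
\mathcal S_N=\int_0^T\Big(c_0(p^N_t)+f_0(\lambda_t)+\frac1N\sum_if^i_t\Big)dt+C_0(p^N_T),\qquad \mathcal P_N=\frac1N\sum_i\EE\phi_N(W^i_T).
\]
The participation constraints give
\begin{equation}\label{eq:decomp}
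J^0\ge-\kappa+\EE\,\mathcal S_N+\mathcal P_N ,
\end{equation}
with equality when they bind. We shall use that $\mathcal I$ is Lipschitz in $(\lambda,a,b)$ for the $L^1$ norm, by Gronwall's lemma.

\emph{Upper bound.} Take a nearly optimal control for $v(r)$. At arbitrarily small cost we may assume that, for some $\delta>0$, we have $a\ge\delta$, and that at each time either $b\ge\delta$, or $b=0$ and $a=\lambda^S$. If $r<\infty$, it suffices to replace $b$ by $b\vee\delta$. If $r=\infty$, first set $a=\lambda^S$ where $b=0$. Then raise $\lambda$, $a$ and the nonzero values of $b$ to at least $\delta$, which preserves $b\in B(\lambda)$.

Let $\sigma$ be the first time at which $p^N(S)\wedge p^N(I)<s_*$ or the population has made at least $2\bar qTN$ jumps. Take $W^i_{0-}=-\kappa$ and no lottery. Up to $\sigma$, for $j$ in state $S$ and $i$ in state $I$, put
\[
Z^j_{(j,*)}=\frac{k_S(\lambda^S_t-a_t)}{\beta b_t\,p^N_{t-}(I)}\quad(\text{or $0$ if }b_t=0),\qquad Z^i_{(j,*)}=\frac{\lambda^I_t-b_t}{\beta a_t\,p^N_{t-}(S)} .
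\]
All other sensitivities vanish. The payments $U_N^{-1}(W^i_T)$ are bounded. By Lemma~\ref{lem:rep}, it is a Nash equilibrium to play $a$ in $S$ and $b$ in $I$ until $\sigma$, and to follow the recommendations otherwise. Participation binds.

We have $\PP(\sigma<T)\to0$, and $p^N\to p$ uniformly in probability by the usual martingale and Gronwall argument \cite{Kurtz}. Hence $\EE\,\mathcal S_N\to\mathcal I$. The predictable variations satisfy
\[
\frac1N\sum_i\langle Y^i\rangle_T=N\int_0^{\sigma\wedge T}\frac{p^N_t(I)^2}{\beta a_tp^N_t(S)}\,b_t(\lambda^I_t-b_t)^2dt+O(1).
\]
If $r=\infty$, the integral vanishes, and \eqref{eq:phi} gives $\mathcal P_N\le C\eta_N\to0$. If $r<\infty$, we get $N^{-2}\sum_i\EE(W^i_T)^2\to2\mathcal R$. Each $Y^i$ has bounded jumps and predictable variation $O(N)$, so $\EE(W^i_T)^4=O(N^2)$. Thus $(W^i_T)^2/N$ is uniformly integrable and $\eta_NW^i_T\to0$ in probability, uniformly in $i$. By \eqref{eq:phi}, $\mathcal P_N\to r\mathcal R$. In both cases $\limsup V_N\le v(r)$.

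\emph{Lower bound.} Take contracts and equilibria with $J^0\le V_N+1/N$. By \eqref{eq:decomp}, $\mathcal P_N\le C$. Fix a small $\delta>0$ and a finite $r'\in[0,r)$, or $r'=0$ if $r=0$. We claim that
\begin{equation}\label{eq:premium}
(1+C\delta)\,\mathcal P_N\ge r'\,\EE\int_0^T\frac{m_t\mathcal E_t}{2(\varsigma_t\vee\beta\delta s_*)}\,dt-o(1).
\end{equation}
We may assume $r'>0$, so that $N\eta_N\ge r'$ for large $N$. Choose $\ell_0>0$ such that $g''\ge1-\delta$ on $[-2\ell_0,2\ell_0]$, and let $\ell=\ell_0/\eta_N\to\infty$. Then $\phi_N\ge(1-\delta)\eta_N\psi_{2\ell}$. Since $W^i_T-Y^i_T$ is bounded, $\psi_{2\ell}''\le1$ and $(\psi_{2\ell}')^2\le2\psi_{2\ell}$, we have
\[
\psi_{2\ell}(Y^i_T)\le(1+\delta)\psi_{2\ell}(W^i_T)+C/\delta .
\]
Therefore
\[
\frac{\eta_N}N\sum_i\EE\psi_{2\ell}(Y^i_T)\le(1+C\delta)\mathcal P_N+o(1).
\]
In particular $\frac1N\sum_i\PP(|Y^i_t|>\ell)\le C/(\eta_N\ell^2)\to0$, uniformly in $t$. Now apply Lemma~\ref{lem:key}, using $N\eta_N\ge r'$ and $\ell^{-1}\le\beta\delta s_*$. The resulting integrand is bounded, so the indicator in \eqref{eq:key1} can be removed at cost $o(1)$. This proves \eqref{eq:premium}.

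Let $\bar a_t$ and $\bar b_t$ be the average actions in states $S$ and $I$, set to $1$ if the state is empty. Then $p^N$ satisfies \eqref{eq:ode} with the controls $(\bar a,\bar b)$, up to an initial error and a martingale, both of order $N^{-1/2}$ in $L^2$. Let $p$ solve \eqref{eq:ode}, path by path, with the controls $(\bar a\vee\delta,\bar b)$. With probability tending to one, $\Omega_N$ holds and $\sup_t|p^N_t-p_t|\le C\delta$. On this event, the ratios $p^N(S)/p(S)$ and $p^N(I)/p(I)$ are within $C\delta$ of $1$, and
\[
m=\bar b\,p^N(I),\qquad \mathcal E\ge p^N(I)(\lambda^I-\bar b)^2,\qquad \varsigma\vee\beta\delta s_*\le\beta(\bar a\vee\delta)p^N(S).
\]
So the integral in \eqref{eq:premium} is at least $(1-C\delta)\mathcal R$, and $\mathcal S_N\ge\mathcal I-C\delta$ by Jensen's inequality. Here $\mathcal I$ and $\mathcal R$ are evaluated at $(\lambda,\bar a\vee\delta,\bar b)$. All terms are nonnegative off this event, so \eqref{eq:decomp} yields
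\[
\liminf_NV_N+\kappa\ge(1-C\delta)(v(r')+\kappa)-C\delta .
\]
Letting $\delta\to0$ gives $\liminf V_N\ge v(r')$.

This settles $r=0$. It also settles $0<r<\infty$, since $v$ is finite and concave, hence continuous on $(0,\infty)$. For $r=\infty$, note that nearly optimal controls for $v(r')$ satisfy $\int_0^Tb(\lambda^I-b)^2dt\le C/r'$, and that
\[
\operatorname{dist}(b,B(\lambda))^3\le Cb(\lambda^I-b)^2 .
\]
Replacing $b$ by a nearest point of $B(\lambda)$ thus changes $\mathcal I$ by at most $C(r')^{-1/3}$. Hence $v(r')\to v(\infty)$ as $r'\to\infty$.
\end{proof}

\section{Proof for Section~\ref{sec:bench}}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
Write $S_t=p_t(S)$ and $I_t=p_t(I)$, with $I_0=\iota\le0.1$.

\emph{Upper bounds.} Take $\lambda^S=a=1$, $\lambda^I=0.7$ and $b=0$. Then $I_t=\iota e^{-t/10}$. The agents' expected running cost is $0.745\int_0^TI_t\,dt=7.45\,\iota(1-e^{-T/10})$, and $\int_0^TI_t^2dt\le5\iota^2$. So $v(\infty)\le8\iota$. In case (i), the two terms are less than $0.71$ and $0.05$, so $v(\infty)<0.76$. Permanent silence with the constant payment $U^{-1}(0.71)$ is then feasible, which gives the bound on $\Vsil$.

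\emph{Lower bounds on $\vmf$.} Suppose that a control with $b=\lambda^I$ has $\mathcal I\le1.15$. Write
\[
\mathcal I=\int_0^T(P_t+0.5I_t+I_t^2)\,dt,\qquad P=0.1(\lambda^S-1)^2+0.5(b-0.7)^2+5S(\lambda^S-a)^2 .
\]
We have $bI\le0.7I+0.7(b-0.7)^2+1.4I^2$, so $\int_0^TbI\,dt\le1.4\,\mathcal I$. Hence $S_t\ge0.9e^{-0.4025}>0.6$. By the Cauchy--Schwarz inequality,
\[
ab\ge0.7-0.7|1-\lambda^S|-0.7|\lambda^S-a|-|b-0.7|\ge0.7-\sqrt{\Big(\frac{0.49}{0.1}+\frac{0.49}{3}+2\Big)P}\;.
\]
So $x_t=\log(I_t/\iota)$ satisfies
\begin{equation}\label{eq:growth}
\dot x_t\ge0.15\,a_tb_t-0.1\ge0.005-0.4\sqrt{P_t}.
\end{equation}
In particular $x_T\ge0.005T-0.4\sqrt{1.15\,T}$. For large $T$ this contradicts $I_T\le1$, which proves (ii).

In case (i), let $\bar P=\int_0^{30}P_t\,dt$. By \eqref{eq:growth},
\[
0.03\int_0^{30}x_t\,dt=0.03\int_0^{30}(30-t)\dot x_t\,dt\ge0.0675-\sqrt{1.296\,\bar P}\ge0.0675-0.324-\bar P .
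\]
The tangent at $x=-\log2$ gives $0.5I+I^2=0.05e^x+0.01e^{2x}\ge0.048+0.03x$. Hence
\[
\mathcal I\ge1.44+0.0675-0.324>1.15,
\]
a contradiction. Thus $\vmf\ge1.15$.

\emph{Lower bound on $\Vmf$.} Let $U(\xi)\le\xi$, and consider a feasible mean field equilibrium without silent times. Participation gives $\EE\xi\ge\EE\int_0^Tf\,dt$. Infectious agents play $\lambda^I$. Given the public draws, $p$ therefore solves \eqref{eq:ode} with $b=\lambda^I$ and $a_t=\EE[\alpha_t\,|\,X_{t-}=S,\mathcal G_T]$. By Jensen's inequality, the regulator's cost is at least $\EE\,\mathcal I\ge\vmf$.
\end{proof}

\end{document}
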